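# A SHORT CONVERGENCE PROOF FOR A CORRECTED BRANCH-AND-BOUND METHOD OVER THE WEAKLY EFFICIENT SET OF A VECTOR AFFINE FRACTIONAL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muu and Tuyen stated a convergence theorem for an algorithm that minimizes a linear function over the weakly efficient set of an affine fractional problem on a polytope. We show that the theorem is false for the algorithm as printed. We then correct the formula for the lower bound and add one linear program per iteration. For the corrected algorithm we give a short proof of all the original conclusions under the original hypotheses. The added program can be omitted when a certain value function is continuous, as the original proof takes it to be.

*Key words and phrases.* Affine fractional criteria, weak efficiency, branch-and-bound, Lagrangian bound, skew-symmetric system.

## 1. Introduction

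Let $X=\{x\in\mathbb R^n\mid x\ge0,\ Gx\le b\}$ be a nonempty polytope. We study the vector problem

$$(VP)\qquad V\min\{F(x)=(f_1(x),\dots,f_p(x))\mid x\in X\},\qquad f_i=N_i/D_i,$$

where $N_i$ and $D_i$ are affine and $D_i>0$ on $X$. Inequalities between vectors are read coordinatewise. A point $x\in X$ is *weakly efficient* if no $y\in X$ has $F(y)<F(x)$. These points form a nonempty set $WE(F,X)$, which is compact because $F$ is continuous. Our problem is

$$(WP)\qquad w_*:=\min\{d^Tx\mid x\in WE(F,X)\}.$$

A weakly efficient point $x$ is *$\varepsilon$-optimal* if $d^Tx-w_*\le\varepsilon(|d^Tx|+1)$.

Muu and Tuyen [8] use Malivert's characterization of weak efficiency [7] to write (WP) as a program with bilinear constraints. Their Algorithm LB branches on a simplex of weights and solves only linear programs. Their main result, [8, Theorem 3.1], asserts that a finite run ends with an $\varepsilon$-optimal point. It also asserts that in an infinite run both bounds tend to $w_*$ and every cluster point of the incumbents is optimal.

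This statement cannot be proved as printed, for two reasons.

- The formula of [8, Lemma 3.1], which the algorithm uses, need not equal the Lagrangian bound defined in [8, (5)]. It can exceed $w_*$.
- The convergence of the upper bounds is deduced from the continuity of a value function $\phi$. This function can be discontinuous, and the upper bounds can then stay away from $w_*$.

We therefore compute the bound [8, (5)] itself, and we try one more feasible point in each iteration. With these changes the whole statement holds with no additional hypothesis (Theorem 3.1). The lower bounds need a single application of linear programming duality, and neither the minimax theorem nor Berge's theorem is invoked. The upper bounds are handled by a density property of $WE(F,X)$ (Proposition 2.2). A reader who grants the continuity used in [8] can skip that proposition (Corollary 3.1).

Convergence of Lagrangian bounds under subdivision is a known principle, developed by Ben-Tal, Eiger and Gershovitz [1], Dür and Horst [4], Dür [3] and Tuy [10], who also discusses incorrect results in this area. Our Lemma 3.1 is an elementary instance, and the idea of using a strictly feasible multiplier comes from that literature. Failures of upper bounding under nonconvex constraints are discussed by Kirst, Stein and Steuermann [6]. The monotone structure behind (VP) was recognized by Yen and Phuong [12]. Combining weights with upper levels on the criteria is the hybrid scalarization of Wendell and Lee [11] and Corley [2]. We know of no earlier source for Proposition 2.2 or for the counterexamples.

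Section 2 describes the weakly efficient set. Section 3 contains the algorithm and the convergence theorem. Section 4 gives the two counterexamples.

## 2. Preliminaries

Let $\Lambda:=\{\lambda\in\mathbb R^p\mid\lambda\ge0,\ \sum_i\lambda_i=1\}$, and put

$$M_i(x,y):=N_i(x)D_i(y)-N_i(y)D_i(x),\qquad M(\lambda,x,y):=\sum_{i=1}^p\lambda_iM_i(x,y).$$

The function $M$ is affine in each argument, and $M(\lambda,x,y)=-M(\lambda,y,x)$. For $x,y\in X$,

$$(1)\qquad M_i(x,y)=D_i(x)D_i(y)\big(f_i(x)-f_i(y)\big).$$

For $c\in\mathbb R^p$ let $X_c:=\{x\in X\mid F(x)\le c\}$. This is a polytope, possibly empty, since $f_i(x)\le c_i$ means $N_i(x)\le c_iD_i(x)$. For $\lambda\ge0$, $\lambda\ne0$, define

$$\begin{aligned}
W(\lambda)&:=\{x\in X\mid M(\lambda,x,y)\le0\ \ \forall y\in X\},\\
W(\lambda,c)&:=\{x\in X_c\mid M(\lambda,x,y)\le0\ \ \forall y\in X_c\}.
\end{aligned}$$

Both sets are unchanged by positive scaling of $\lambda$. They coincide when all $c_i$ are large.

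Besides linear programming duality and separation of convex sets, we need the following classical form of the Farkas lemma.

**Theorem 2.1.** (Tucker [9]) *For every real skew-symmetric matrix $A$ there is a vector $\zeta\ge0$ with $A\zeta\ge0$ and $\zeta+A\zeta>0$.*

The equality in the next proposition is due to Malivert [7]. We include its proof.

**Proposition 2.1.** *Every $W(\lambda,c)$ is contained in $WE(F,X)$, every $W(\lambda)$ is nonempty, and*

$$WE(F,X)=\bigcup_{\lambda\in\Lambda}W(\lambda).$$

*Proof.* If $x\in X_c$, $y\in X$ and $F(y)<F(x)$, then $y\in X_c$, and $M(\lambda,x,y)>0$ by (1). Hence $W(\lambda,c)$, and in particular $W(\lambda)$, consists of weakly efficient points.

Conversely, let $x$ be weakly efficient. By (1), the convex set $\{(M_1(x,y),\dots,M_p(x,y))\mid y\in X\}$ misses the open positive orthant. Separating the two sets gives $\lambda\in\Lambda$ with $x\in W(\lambda)$.

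Finally, let $v^1,\dots,v^q$ be the vertices of $X$, and apply Theorem 2.1 to the matrix $(M(\lambda,v^k,v^l))_{k,l}$. Since $\zeta\neq0$, we may assume $\sum_l\zeta_l=1$. Then $x=\sum_l\zeta_lv^l$ satisfies $M(\lambda,v^k,x)\ge0$ for all $k$, so $x\in W(\lambda)$. □

Let $R$ be the union of the sets $W(\lambda,c)$ over all $\lambda\in\Lambda\cap\mathbb Q^p$ and $c\in\mathbb Q^p$. The data of (VP) need not be rational.

**Proposition 2.2.** *The set $R$ is a dense subset of $WE(F,X)$.*

*Proof.* By Proposition 2.1 it suffices to show that $W(\lambda,c)\subset\operatorname{cl}R$ whenever $\lambda\ge0$, $\lambda\ne0$ and $c\in\mathbb Q^p$. We use induction on the number of irrational coordinates of $\lambda$. If there are none, we rescale $\lambda$ into $\Lambda$ and are done.

Let $x\in W(\lambda,c)$, and let $\lambda_i$ be irrational, hence positive. The function

$$g(y):=D_i(y)\big(f_i(y)-f_i(x)\big)=N_i(y)-f_i(x)D_i(y)$$

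is affine and vanishes at $x$. Let $y^1,\dots,y^r$ be the vertices of $X_c$, and put $K_{kl}:=M(\lambda,y^k,y^l)$ and $a_k:=g(y^k)$. Apply Theorem 2.1 to

$$A=\begin{bmatrix}K&a\\-a^T&0\end{bmatrix},$$

and write $\zeta=(\xi,\sigma)$ with $\sigma\in\mathbb R$. If $\xi=0$, then $\sigma a>0$, so $g>0$ on $X_c$, contrary to $g(x)=0$. We may thus assume $\sum_l\xi_l=1$. The point $z:=\sum_l\xi_ly^l\in X_c$ then satisfies

$$M(\lambda,z,y)\le\sigma g(y)\quad\forall y\in X_c,\qquad g(z)\le0,\qquad g(z)<\sigma.$$

For $0\le t\le1$ put $x_t:=(1-t)x+tz$. Since $g(x_t)=tg(z)\le0$, we have $f_i(x_t)\le f_i(x)$. Hence, for all $y\in X_c$,

$$(2)\qquad M(\lambda,x_t,y)\le t\sigma g(y)\le t\sigma D_i(y)\big(f_i(y)-f_i(x_t)\big)=-\frac{t\sigma}{D_i(x_t)}M_i(x_t,y).$$

*Case $\sigma>0$.* Obtain $\lambda'$ from $\lambda$ by replacing $\lambda_i$ with $\lambda_i+t\sigma/D_i(x_t)$. By (2), $x_t\in W(\lambda',c)$. The new coordinate is continuous in $t$, equals $\lambda_i$ at $t=0$, and is larger for $t>0$. It is therefore rational for some arbitrarily small $t>0$.

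*Case $\sigma=0$.* Now $g(z)<0$, so $f_i(x_t)<f_i(x)$ for $t>0$. By continuity, $f_i(x_t)$ is rational for some arbitrarily small $t>0$. For such $t$, obtain $c'$ from $c$ by lowering $c_i$ to $f_i(x_t)$. Obtain $\lambda'$ from $\lambda$ by lowering $\lambda_i$ to a positive rational number. For $y\in X_{c'}$ we have $M(\lambda,x_t,y)\le0$ by (2) and $M_i(x_t,y)\ge0$ by (1). Thus $x_t\in W(\lambda',c')$.

In both cases the induction hypothesis gives $x_t\in\operatorname{cl}R$ along a sequence $t\to0$. Hence $x\in\operatorname{cl}R$. □

**Remark 2.1.** Minimizing $d^Tx$ over $W(\lambda,c)$ is a linear program, and the vertices of $X_c$ are not needed to form it. Write $X_c=\{y\ge0\mid G_cy\le b_c\}$ and $M(\lambda,x,y)=M(\lambda,x,0)-T(x)^Ty$, where $T$ is affine. By duality, a point $x\in X_c$ lies in $W(\lambda,c)$ exactly when some $u\ge0$ satisfies

$$G_c^Tu+T(x)\ge0,\qquad b_c^Tu+M(\lambda,x,0)\le0.$$

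## 3. Solution method

As in [8], collect the inequalities $Gx\le b$ and $M(\lambda,x,v^k)\le0$ $(k=1,\dots,q)$ into one system $H(\lambda)x\le h(\lambda)$. Then $H$ and $h$ are affine in $\lambda$, and $W(\lambda)=\{x\ge0\mid H(\lambda)x\le h(\lambda)\}$. Put

$$(P_\lambda)\qquad\phi(\lambda):=\min\{d^Tx\mid x\in W(\lambda)\}.$$

By Proposition 2.1, $\phi$ is finite on $\Lambda$ and its minimum there is $w_*$.

### Lagrangian Bounding Operation

For a simplex $S\subset\Lambda$ with vertex set $V(S)$, the bound defined in [8, (5)] is

$$\beta(S):=\sup_{u\ge0}\ \inf_{\lambda\in S,\ x\ge0}\big\{d^Tx+u^T(H(\lambda)x-h(\lambda))\big\}.$$

The infimum is at least $\gamma$ exactly when

$$(3)\qquad H(\lambda)^Tu+d\ge0,\qquad-h(\lambda)^Tu\ge\gamma$$

for all $\lambda\in S$. Since (3) is affine in $\lambda$, it suffices to impose it on $V(S)$. So $\beta(S)$ is the value of one linear program in $(u,\gamma)$:

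$$(LS)\qquad\beta(S)=\max\{\gamma\mid u\ge0,\ \text{(3) holds for all }\lambda\in V(S)\}.$$

This program is feasible: take a dual solution of $\min\{d^Tx\mid x\in X\}$ and extend it by zeros. It is bounded by part (a) below.

**Lemma 3.1.** (a) *If $\lambda\in S$, then $\beta(S)\le\phi(\lambda)$. If $S'\subset S$, then $\beta(S')\ge\beta(S)$.*

(b) *If $\bar\lambda\in\Lambda$ and $\gamma<\phi(\bar\lambda)$, then $\beta(S)\ge\gamma$ for every $S$ contained in a sufficiently small neighborhood of $\bar\lambda$.*

*Proof.* (a) If $x\in W(\lambda)$ and $u\ge0$ satisfies (3), then $d^Tx\ge-u^TH(\lambda)x\ge-u^Th(\lambda)\ge\gamma$. The second claim is immediate from the definition.

(b) Let $e=(1,\dots,1)^T$. As $W(\bar\lambda)$ is bounded, there is $\eta>0$ such that the minimum of $(d-\eta e)^Tx$ over $W(\bar\lambda)$ still exceeds $\gamma$. Duality for this linear program gives $u\ge0$ with

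$$H(\bar\lambda)^Tu+d\ge\eta e>0,\qquad-h(\bar\lambda)^Tu>\gamma.$$

Since these inequalities are strict, the same $u$ satisfies (3) for all $\lambda$ near $\bar\lambda$. □

### Simplicial Bisection

We allow any *exhaustive* bisection rule, that is, any rule under which every infinite nested sequence of generated simplices shrinks to a point. The rule in [8] divides a longest edge in a ratio bounded away from $0$ and $1$, and it is exhaustive [5].

Fix a sequence $(\rho^k,c^k)$, $k=0,1,\dots$, that runs through the countable set $(\Lambda\cap\mathbb Q^p)\times\mathbb Q^p$.

### Algorithm LB′

*Initialization.* Fix $\varepsilon\ge0$ and put $\Gamma_0:=\{\Lambda\}$. Choose $\lambda^0\in\Lambda$ and let $x^0$ solve $(P_{\lambda^0})$.

*Iteration $k$* $(k=0,1,\dots)$

*Step k1* (selection). Take $S_k\in\Gamma_k$ with the least bound (LS). Put $\beta_k:=\beta(S_k)$ and $\alpha_k:=d^Tx^k$. Stop if $\alpha_k-\beta_k\le\varepsilon(|\alpha_k|+1)$.

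*Step k2* (bisection). Form $\Gamma_{k+1}$ by replacing $S_k$ with its two parts $S_{k1}$ and $S_{k2}$.

*Step k3* (bounding). Solve (LS) for both parts.

*Step k4* (trial points). For $j=1,2$, choose any $\lambda^{kj}\in S_{kj}$ and solve $(P_{\lambda^{kj}})$.

*Step k5* (additional trial point). Minimize $d^Tx$ over $W(\rho^k,c^k)$, if this set is nonempty.

*Step k6* (updating). Let $x^{k+1}$ have the least objective value among $x^k$ and the trial points.

The two changes from Algorithm LB are the use of (LS) and the insertion of Step k5. In [8] the weights $\lambda^{kj}$ are particular vertices, a choice that Step k4 permits. Also, [8] deletes simplices with $\beta(S)\ge\alpha_k-\varepsilon(|\alpha_k|+1)$ and stops when none remain, whereas we keep them. For $\varepsilon\le1$ this threshold never increases, so deletion has no effect on the run.

**Theorem 3.1.** (i) *If Algorithm LB′ stops at iteration $k$, then $x^k$ is $\varepsilon$-optimal for (WP).*

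(ii) *If it never stops, then $\beta_k\nearrow w_*$ and $\alpha_k\searrow w_*$, and every cluster point of $\{x^k\}$ solves (WP).*

*In particular, the algorithm is finite when $\varepsilon>0$.*

*Proof.* Every $x^k$ is weakly efficient by Proposition 2.1, and the simplices of $\Gamma_k$ cover $\Lambda$. Lemma 3.1(a) therefore gives

$$\beta_k\le w_*\le\alpha_k,$$

with $\beta_k$ nondecreasing. By construction $\alpha_k$ is nonincreasing. The stopping test now yields (i).

Suppose the run is infinite. The bisected simplices form an infinite tree in which each node has at most two children. This tree has an infinite branch, which shrinks to a point $\bar\lambda$. Lemma 3.1(b), applied along the branch, gives

$$(4)\qquad w_*\le\phi(\bar\lambda)\le\lim\beta_k\le w_*.$$

By Step k5 and Proposition 2.2,

$$w_*\le\lim\alpha_k\le\inf\{d^Tx\mid x\in R\}=w_*.$$

A cluster point of $\{x^k\}$ thus has value $w_*$, and it lies in the closed set $WE(F,X)$. This proves (ii). Finally, an infinite run has $\alpha_k-\beta_k>\varepsilon$ for all $k$, which forces $\varepsilon=0$. □

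The next statement covers the situation assumed in the proof in [8]. It does not use Proposition 2.2.

**Corollary 3.1.** *Omit Step k5. Then assertion (i) still holds, and $\beta_k\nearrow w_*$ in every infinite run. If $\phi$ is continuous at each of its minimizers on $\Lambda$, then all of Theorem 3.1 holds.*

*Proof.* Step k5 was used only to show $\lim\alpha_k\le w_*$. By (4), $\bar\lambda$ minimizes $\phi$. Along the infinite branch we have $\lambda^{k1}\to\bar\lambda$, so continuity gives $\alpha_{k+1}\le\phi(\lambda^{k1})\to w_*$. □

**Remark 3.1.** Step k5 is an enumeration whose purpose is to guarantee convergence. We claim no rate for it.

## 4. Examples

We now show that each of the two defects invalidates [8, Theorem 3.1], even for linear criteria. Fix $0\le\varepsilon<1/2$ and $\theta>0$, and take

$$X=\{x\in\mathbb R^2\mid x\ge0,\ x_1+x_2\le1\},\qquad f_1=x_1-x_2,\qquad f_2=-\theta f_1,\qquad d=(1,1)^T,$$

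with $D_1=D_2=1$. The two criteria cannot decrease together, so $WE(F,X)=X$ and $w_*=0$. A point of value $1$ is not $\varepsilon$-optimal.

Put $\kappa:=\lambda_1-\theta\lambda_2$ and order the vertices of $X$ as $(0,0)$, $(1,0)$, $(0,1)$. Then

$$H(\lambda)=\begin{bmatrix}1&1\\\kappa&-\kappa\\\kappa&-\kappa\\\kappa&-\kappa\end{bmatrix},\qquad h(\lambda)=\begin{bmatrix}1\\0\\\kappa\\-\kappa\end{bmatrix}.$$

The set $W(\lambda)$ is $\{(0,1)\}$ for $\kappa>0$, $\{(1,0)\}$ for $\kappa<0$, and $X$ for $\kappa=0$. Hence

$$(5)\qquad\phi(\lambda)=\begin{cases}0&\text{if }\lambda=\big(\frac{\theta}{1+\theta},\frac1{1+\theta}\big),\\1&\text{otherwise.}\end{cases}$$

In both examples $\lambda^0$ is a vertex of $\Lambda$, as in the computation in [8, Section 6].

**Example 4.1** (the lower bound). In place of (LS), Algorithm LB uses the formula of [8, Lemma 3.1]:

$$\tilde\beta(S)=\min_{v\in V(S)}\max\{-h(v)^Tu\mid u\ge0,\ H(\lambda)^Tu+d\ge0\ \ \forall\lambda\in V(S)\}.$$

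Let $\theta=1$, so that $\kappa=\pm1$ at the vertices of $\Lambda$. Both $u=(0,0,0,1)^T$ and $u=(0,0,1,0)^T$ give $H(\lambda)^Tu+d=(1+\kappa,1-\kappa)^T\ge0$. The first has objective value $1$ at $v=(1,0)$, and the second has value $1$ at $v=(0,1)$. By weak duality, neither inner maximum exceeds $\phi(v)=1$.

Thus $\tilde\beta(\Lambda)=1=\alpha_0$. Algorithm LB stops at once with a point of value $1$, and assertion (i) fails. The cause is that the minimax theorem yields a minimum over all of $S$, which cannot be restricted to $V(S)$.

**Example 4.2** (the upper bound). Let $\theta=2$ and bisect at midpoints. Algorithm LB solves $(P_\lambda)$ only at vertices of generated simplices, and these have dyadic coordinates. It never tries $(2/3,1/3)$, so (5) gives $\alpha_k=1$ for every $k$.

If the run is finite, assertion (i) fails. If it is infinite, assertion (ii) fails. This holds for either formula for the lower bound, so correcting that formula alone is not enough.

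The same family explains the levels $c^k$ in Step k5. When $\theta$ is irrational, (5) gives $\phi(\lambda)=1$ for every rational $\lambda$, so enumerating rational weights alone would also fail.

## References

[1] A. Ben-Tal, G. Eiger, and V. Gershovitz, *Global minimization by reducing the duality gap*, Math. Program. **63** (1994), 193-212.

[2] H. W. Corley, *A new scalar equivalence for Pareto optimization*, IEEE Trans. Automat. Control **25** (1980), 829-830.

[3] M. Dür, *Dual bounding procedures lead to convergent branch-and-bound algorithms*, Math. Program. **91** (2001), 117-125.

[4] M. Dür and R. Horst, *Lagrange duality and partitioning techniques in nonconvex global optimization*, J. Optim. Theory Appl. **95** (1997), 347-369.

[5] R. Horst and H. Tuy, *Global Optimization: Deterministic Approaches*, third edition, Springer, Berlin, 1996.

[6] P. Kirst, O. Stein, and P. Steuermann, *Deterministic upper bounds for spatial branch-and-bound methods in global minimization with nonconvex constraints*, TOP **23** (2015), 591-616.

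[7] C. Malivert, *Multicriteria fractional programming*. In: Proceedings of the 2nd Catalan Days on Applied Mathematics, Presses Universitaires de Perpignan, 1995, 189-198.

[8] L. D. Muu and H. Q. Tuyen, *Bilinear programming approach to optimization over the efficient set of a vector affine fractional problem*, Acta Math. Vietnam. **27** (2002), 119-139.

[9] A. W. Tucker, *Dual systems of homogeneous linear relations*. In: Linear Inequalities and Related Systems, Ann. of Math. Studies 38, Princeton University Press, 1956, 3-18.

[10] H. Tuy, *On solving nonconvex optimization problems by reducing the duality gap*, J. Global Optim. **32** (2005), 349-365.

[11] R. E. Wendell and D. N. Lee, *Efficiency in multiple objective optimization problems*, Math. Program. **12** (1977), 406-414.

[12] N. D. Yen and T. D. Phuong, *Connectedness and stability of the solution sets in linear fractional vector optimization problems*. In: F. Giannessi (ed.), Vector Variational Inequalities and Vector Equilibria, Kluwer, Dordrecht, 2000, 479-489.
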